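# A Short Proof of the Nearest Neighbor Preserving Embedding Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Indyk and Naor showed that a Gaussian matrix preserves approximate nearest neighbors in a Euclidean set, with a target dimension controlled by the doubling constant $\lambda$ of the set. We give a short proof of their theorem, consisting of one sequence of nets and one union bound. Its only probabilistic input is the chi-square tail bound for a single vector. A variant of the proof lowers the dimension to $O(\varepsilon^{-2}\log(\lambda/\delta))$, where $\varepsilon$ is the accuracy and $\delta$ is the failure probability.

## 1 Introduction

In nearest neighbor search one is given a set $X\subseteq\mathbb R^d$ and a query point, and seeks a point of $X$ whose distance to the query is nearly minimal. The Johnson–Lindenstrauss lemma [6] moves this problem to dimension $O(\varepsilon^{-2}\log|X|)$. Indyk and Naor [4, Theorem 4.1] showed that the cardinality of $X$ can be replaced by its doubling constant $\lambda$. For

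$$k=O\left(\frac{\log(2/\varepsilon)}{\varepsilon^2}\cdot\log(1/\delta)\cdot\log\lambda\right),$$

with probability $1-\delta$ a Gaussian map $G:\mathbb R^d\to\mathbb R^k$ keeps the nearest neighbor near the query and keeps all far points far from it. No linear map can in general preserve all distances in such a dimension [4, Remark 4.1], and a recent preprint [8] announces the same for nonlinear maps.

This paper contains two results.

1. A short proof of the Indyk–Naor theorem, for arbitrary $X$ and with explicit constants (Section 3). The term $\log(1/\delta)$ enters additively.

2. A variant which also removes the factor $\log(2/\varepsilon)$ (Section 4). The first result does not depend on it.

**Earlier proofs.** The proof in [4] has two layers. The first is a chaining lemma which bounds $\sup\|Gx\|$ over a doubling subset of a ball. The second cuts space into annuli of width $\varepsilon/4$, takes a net in each, and applies the lemma around every net point, allowing an error of $\varepsilon\sqrt i/4$ in the $i$th annulus. This error is weighed against the contraction of the net points, separately for $i\le\varepsilon^{-2}$ and $i>\varepsilon^{-2}$. Vu, Poirion and Liberti [11] use the same two layers for a related separation problem, and state a bound additive in $\log(1/\delta)$ when a constant factor may be lost. General subgaussian deviation inequalities, such as those of [7], do not give the theorem by themselves (see Remark 3.2).

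**The present proof.** We use a single sequence of nets whose radius grows while their mesh shrinks. A point of the $j$th net is either far from the query or very close to a point of the previous net. In both cases we impose one inequality on it, and in both cases the inequality fails with probability at most $e^{-ck\varepsilon^2j}$. The nets grow only exponentially in $j$, so the union bound is a geometric series. This removes the separate supremum estimate, the thin annuli, the growing error allowance and the two ranges of $i$.

The ingredients are classical. Comparing a net point with a point of a coarser net is the chaining step of Kolmogorov and Dudley [2], and the use of a small-ball estimate for far points comes from [4]. Our contribution is to run both on the same index. Section 4 also uses an idea of Schechtman [9, 10], which we reprove. For points whose distance to the query is comparable to the minimum, the bound of Section 4 is what Gordon's theorem [3] and Dudley's estimate [2] lead one to expect. We have not found the full statement in the literature; for instance, [5] quotes the theorem with the logarithmic factor.

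## 2 Basic concepts

We write $\|\cdot\|$ for the Euclidean norm and $d(x,A)=\inf_{a\in A}\|x-a\|$. The set $X\subseteq\mathbb R^d$ has at least two points, and may be infinite or unbounded.

**Doubling constant.** For $x\in X$ put $B_X(x,r)=\{y\in X:\|x-y\|<r\}$. Let $\lambda$ be the least integer such that every ball $B_X(x,2r)$ can be covered by $\lambda$ balls $B_X(s,r)$ with $s\in X$. Since $X$ has two points, $\lambda\ge2$.

Suppose that $A\subseteq X$ lies in an open Euclidean ball of radius $R$. Then $A\subseteq B_X(a,2R)$ for any $a\in A$. Halving the radius $m$ times shows that

$$A\text{ is a union of at most }\lambda^m\text{ nonempty pieces of diameter at most }4R\cdot2^{-m}.\tag{1}$$

**Gaussian matrices.** Throughout, $G$ is a $k\times d$ matrix with independent $N(0,1/k)$ entries. For every unit vector $u$,

$$\Pr[\|Gu\|\ge t]\le e^{-k(t-1)^2/2}\qquad(t\ge1),\tag{2}$$

$$\Pr[\|Gu\|\le t]\le t^{k(1-t)/2}\qquad(0<t\le1).\tag{3}$$

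These follow from the usual Chernoff computation (compare [1]). We have $\mathbb E\,e^{sk\|Gu\|^2}=(1-2s)^{-k/2}$ for $s<1/2$. Markov's inequality with $s=(1-t^{-2})/2$ bounds each of the two probabilities by $e^{k\varphi(t)}$, where $\varphi(t)=\ln t+\frac12(1-t)(1+t)$. Using $\ln t\le t-1$ in the first term gives (2), and using $1-t\le-\ln t$ in the second term gives (3).

## 3 The case of Euclidean doubling sets

The following is Theorem 4.1 of [4], with an explicit dimension.

**Theorem 3.1.** *Let $\varepsilon\in(0,1)$, $\delta\in(0,1/2)$ and*

$$k\ge\frac{72}{\varepsilon^2}\left(\log_2\frac{384}{\varepsilon}\cdot\ln\lambda+\ln\frac3\delta\right).\tag{4}$$

*Fix $x_0\in X$ and put $\rho=d(x_0,X\setminus\{x_0\})$. With probability at least $1-\delta$, both of the following hold:*

1. *$d(Gx_0,G(X\setminus\{x_0\}))\le(1+\varepsilon)\rho$.*
2. *$\|Gx-Gx_0\|>(1+\varepsilon)\rho$ for all $x\in X$ with $\|x-x_0\|>(1+2\varepsilon)\rho$.*

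Since $\lambda\ge2$ and $\delta<1/2$, the right side of (4) is $O(\varepsilon^{-2}\log(2/\varepsilon)\log(1/\delta)\log\lambda)$, as required in [4]. The work is in the next lemma, which does not assume that $0\in X$.

**Lemma 3.2.** *Let $\eta\in(0,1/2)$, $r>0$ and $L=\lambda^{\log_2(64/\eta)}$. Then*

$$\Pr\big[\exists x\in X:\ \|x\|\ge r\ \text{ and }\ \|Gx\|<(1-2\eta)r\big]\le2Le^{-k\eta^2/2}.$$

*Proof.* Rescale so that $r=1$. For $j\ge1$ let

$$X_j=\{x\in X:\ 1\le\|x\|<2^j\}.$$

Apply (1) to $X_j$ with $m=3j+2+\lceil\log_2(1/\eta)\rceil\le j\log_2(64/\eta)$, and pick one point from each piece. This gives $N_j\subseteq X_j$ with $|N_j|\le L^j$, such that every point of $X_j$ is within distance $\eta4^{-j}$ of $N_j$.

For each $j\ge1$ and $x\in N_j$ we impose one condition on $G$, and check that it fails with probability at most $e^{-k\eta^2j/2}$.

**(a)** If $\|x\|\ge2^{j-1}$, we require

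$$\|Gx\|\ge1-\eta.$$

Put $t=(1-\eta)/\|x\|$. Since $\frac12\le1-\eta$, we have $t\le(1-\eta)^j$. Hence $t\le e^{-\eta j}$ and $1-t\ge\eta$, and (3) gives the claimed bound.

**(b)** If $\|x\|<2^{j-1}$, then $j\ge2$ and $x\in X_{j-1}$. Fix $y\in N_{j-1}$ with $\|x-y\|\le\eta4^{1-j}$. We require

$$\|Gx\|\ge\|Gy\|-\eta2^{1-j}.$$

Failure forces $\|G(x-y)\|>2^{j-1}\|x-y\|$. Since $(2^{j-1}-1)^2\ge j-1\ge\eta^2j$, inequality (2) gives the claimed bound.

Put $\theta=Le^{-k\eta^2/2}$. We may assume $\theta\le1/2$, since otherwise the lemma is trivial. The probability that some condition fails is then at most $\sum_{j\ge1}\theta^j\le2\theta$.

Suppose that all the conditions hold. Then

$$\|Gx\|\ge1-2\eta+\eta2^{1-j}\qquad\text{for all }j\ge1\text{ and }x\in N_j.$$

This is immediate in case (a), and in case (b) it follows by induction from the bound for $y\in N_{j-1}$. Any $x\in X$ with $\|x\|\ge1$ belongs to $X_j$ for all large $j$, so it lies in the closure of $\bigcup_jN_j$. By continuity, $\|Gx\|\ge1-2\eta$. $\square$

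*Proof of Theorem 3.1.* Translate so that $x_0=0$, and take $\eta=\varepsilon/6$. Then (4) says that $Le^{-k\eta^2/2}\le\delta/3$.

The closure of $X\setminus\{0\}$ contains a point $z$ of norm $\rho$, and $d(0,G(X\setminus\{0\}))\le\|Gz\|$. By (2), assertion 1 fails with probability at most $e^{-k\varepsilon^2/2}\le\delta/3$.

If $\rho>0$, apply Lemma 3.2 with $r=(1+2\varepsilon)\rho$. Since $(1-\varepsilon/3)(1+2\varepsilon)>1+\varepsilon$, assertion 2 fails with probability at most $2\delta/3$.

If $\rho=0$, assertion 2 fails only when $Gx=0$ for some nonzero $x\in X$. The event in Lemma 3.2 then occurs with $r=1/n$ for all large $n$. By Fatou's lemma this also has probability at most $2\delta/3$. $\square$

**Remark 3.1.** The same proof handles any query $q\in\mathbb R^d$ and any fixed $c\ge1$. Translate $q$ to the origin, and take $\rho=d(q,X)$ and $r=c(1+2\varepsilon)\rho$. With probability at least $1-\delta$, every $x\in X$ with $\|Gx-Gq\|\le c\,d(Gq,G(X))$ satisfies $\|x-q\|\le c(1+2\varepsilon)\,d(q,X)$. Thus $G$ is nearest neighbor preserving with distortion $1+2\varepsilon$, in the sense of [4, Definition 1.1].

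**Remark 3.2.** Case (a) uses the decay of (3) as $t\to0$, and subgaussian concentration cannot replace it. In the spirit of [4, Remark 4.1], let

$$X=\{0\}\cup\{2^i(e_{2i-1}-e_{2i}):1\le i\le n\},$$

where the $e_i$ are the standard basis vectors. The map $x\mapsto\|x\|$ embeds $X$ in the line with distortion at most 3, so $\lambda$ is bounded independently of $n$. A matrix with independent uniform $\pm1/\sqrt k$ entries sends each nonzero point of $X$ to $0$ with probability $2^{-k}$, independently. For this matrix, assertion 2 holds at $x_0=0$ with probability at most $(1-2^{-k})^{n-2}$, which tends to $0$ as $n\to\infty$.

## 4 Removing the logarithmic factor

The factor $\log(1/\varepsilon)$ in (4) arises only because the mesh of the nets is proportional to $\eta$. A better estimate in case (b) makes this unnecessary.

**Theorem 4.1.** *The conclusions of Theorem 3.1 and Remark 3.1 hold whenever*

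$$k\ge\frac{72}{\varepsilon^2}\left(5\ln\lambda+\ln\frac3\delta\right).$$

We use a one-sided form of Schechtman's increment estimate [9, 10]. The use of the independence of $G(x+y)$ and $G(x-y)$ is his.

**Lemma 4.2.** *Let $a,s>0$. If $0<\|y\|\le\|x\|$ and $\|x-y\|\le a$, then*

$$\Pr\big[\|Gx\|<\|Gy\|-s\big]\le e^{-ks^2/(2a^2)}.$$

*Proof.* Replace $x$ by $(\|y\|/\|x\|)x$, its projection onto the closed ball of radius $\|y\|$ about the origin. This increases neither $\|Gx\|$ nor $\|x-y\|$, so we may assume that $\|x\|=\|y\|$. Then $u=y+x$ and $v=y-x$ are orthogonal, so $Gu$ and $Gv$ are independent. On the event in question,

$$\langle Gu,Gv\rangle=\|Gy\|^2-\|Gx\|^2>s(\|Gy\|+\|Gx\|)\ge s\|Gu\|.$$

Given $Gu$, the left side is a centered Gaussian variable of variance at most $\|Gu\|^2a^2/k$. The lemma follows from the bound $\Pr[N(0,1)>t]\le e^{-t^2/2}$. $\square$

*Proof of Theorem 4.1.* It suffices to prove Lemma 3.2 with $L=\lambda^5$. Apply (1) with $m=3j+2\le5j$ to write $X_j$ as a union of at most $L^j$ pieces of diameter at most $4^{-j}$. Form $N_j$ by taking a point of *least norm* from the closure of each piece.

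Case (a) is unchanged. In case (b) we have $x\in\overline{X_j}$ and $1\le\|x\|<2^{j-1}$. Hence $j\ge2$ and $x\in\overline{X_{j-1}}$, so $x$ lies in the closure of some piece of $X_{j-1}$. Let $y\in N_{j-1}$ be the point chosen for that piece. Then $1\le\|y\|\le\|x\|$ and $\|x-y\|\le4^{1-j}$. By Lemma 4.2, the condition $\|Gx\|\ge\|Gy\|-\eta2^{1-j}$ fails with probability at most

$$e^{-k\eta^24^{j-1}/2}\le e^{-k\eta^2j/2}.$$

The union bound, the induction and the passage to the closure are exactly as before. $\square$
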